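# CacheVS: From 2K+2T−1 to 2K+T Responding Clients in Private Split Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the FedVS protocol of Li, Yao and Liu, each client stores a $1/K$ fraction of the data and uploads a $1/K$ fraction of an embedding. With privacy against $T$ colluding clients, the server must wait for $2K+2T-1$ clients. We show that $2K+T$ suffice at the same storage and upload, if the number of rounds is fixed in advance and batches are large enough. Our protocol, CacheVS, compresses the multiplication triples of all rounds by coded caching, with rounds in the role of users. It needs heavier preparation and decoding than FedVS, and a key at the server whose size does not depend on the batch size.

We also prove a matching converse for linear protocols. With $d$ features, embedding dimension $h<d$ and sufficiently many rounds, the optimal threshold is exactly $2K+T-\lfloor Kh/d\rfloor$, and we determine it for all rational storage and upload rates. For nonlinear protocols with short side information, many rounds and large $d/h$, we prove the lower bound $(1+1/\sqrt2)K+T$, which is tight for $K\le3$. These bounds assume that clients compute from their shares only, as in FedVS.

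## 1 Introduction

In split vertical federated learning (VFL), $N$ clients hold different features of the same samples, and a server needs the sum of their embeddings in every round. FedVS (Li et al., 2023) makes this sum available even when some clients straggle. Clients secret share their data once and their models in each round, and then upload products of shares. Both sharings have degree $K+T-1$, so decoding takes $2K+2T-1$ uploads.

Each additional colluder therefore costs two stragglers, and half of the clients must be honest. Multiplication triples (Beaver, 1991) avoid the doubling, but every round consumes a stored product as large as the embedding. At fixed storage, the threshold then grows with the number of rounds. This leads to the following question:

*At the storage and upload of FedVS, how many clients must respond when the same data is used for many rounds?*

We use a feature of VFL that FedVS leaves unused: a data block and the model that multiplies it have the same owner. The owner can choose its future model pads first and build them into its data shares. For a batch of $M$ samples used in $r$ rounds, with $d$ features and embedding dimension $h<d$, we prove the following in the model of Section 2.

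- **Construction.** For every $r$ and suitable large $M$, the threshold $2K+T-\lfloor Kh/d\rfloor$ is achievable. For threshold $2K+T$ and fixed $K,d$, a batch size $r^{O(\log\log r)}$ suffices. No honest majority is needed.
- **Exact converse.** Once $r$ exceeds a bound independent of $M$, $N$ and $T$, no linear protocol does better. The result covers the whole tradeoff between storage, upload and threshold.
- **General converses.** For large $d/h$, many rounds and short side information, every protocol needs $(1+1/\sqrt2)K+T$ clients. If $r$ exceeds a large multiple of $M$ and $d\ge2Th$, it needs $K+2T$. So for $T>K$, some limit on the number of rounds is unavoidable.

For $K\ge4$ we do not determine the optimum over nonlinear protocols.

### Related works

**Coded computing with independent masks.** The threshold of FedVS is that of Lagrange coded computing (Yu et al., 2019). The retrieval scheme of Jia and Jafar (2020) gives the same value at these rates. For linear secure matrix multiplication with MDS mask codes, the bound of Makkonen and Hollanti (2022) specializes to $2K+2T-1$. D'Oliveira et al. (2026) find the optimum for $T=1$ without the MDS hypothesis. All of these encode the two factors independently, so their bounds do not apply to CacheVS.

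**Preprocessing.** SecureML (Mohassel and Zhang, 2017) reuses one data mask but prepares a new product for each iteration. Cartor et al. (2024) reduce the number of workers by giving the decoder precomputed products of masks for each multiplication. Pseudorandom correlation generators (Boyle et al., 2019) compress such material under computational assumptions. Our compression is information-theoretic.

**Borrowed tools.** Our parities follow the coded caching scheme of Maddah-Ali and Niesen (2014), in the array form of Yan et al. (2017). Shanmugam et al. (2017) linked such schemes to Ruzsa–Szemerédi graphs. Our smaller arrays adapt the graphs of Fischer et al. (2002) and Goel et al. (2012), and we claim no novelty for the arrays. The linear converse combines a filtration in the style of Harder and Narasimhan (1975) with a stability argument in the style of Bousquet and Elisseeff (2002). The nonlinear converse resembles the caching bounds of Yu, Maddah-Ali and Avestimehr (2019).

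## 2 Background and Motivations

### 2.1 Split VFL over many rounds

We work over $\mathbb F=\mathbb F_p$ with $p\ge2N$. After the feature expansion and quantization of FedVS, client $n$ holds $X_n\in\mathbb F^{M\times d_n}$. In round $j\in[r]$ it holds a model $W_n^j\in\mathbb F^{d_n\times h}$. Concatenating the data and stacking the models gives $X\in\mathbb F^{M\times d}$ and $W^j\in\mathbb F^{d\times h}$. The server needs

$$H^j=XW^j=\sum_n X_nW_n^j .$$

We write $\gamma=h/d<1$. If the dataset is cut into fixed batches, $X$ is one batch and $r$ is the number of epochs.

A *$(\sigma,\rho)$ protocol* with threshold $R\le N$ has the following form.

1. Before the models are known, client $n$ stores a share $S_n$ of at most $\sigma Md$ symbols.
2. In round $j$, client $n$ has side information $Q_n^j$ and the server has $Q_0^j$. These comprise keys and model shares. Their total length in one round is at most $\mu$ symbols.
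3. Client $n$ uploads $A_n^j$, which has at most $\rho Mh$ symbols and is a function of $(S_n,Q_n^j,C)$. Here $C$ is optional common randomness of the clients, independent of the inputs, shares and side information.
4. For all inputs, the server computes $H^j$ without error from $Q_0^j$ and any $R$ uploads of round $j$.

The protocol is *linear* if there are a random key $\Xi$ and an independent uniform mask vector $z$, both independent of the inputs, such that:

- given $\Xi$, each $S_n$ is linear in $(X,z)$;
- all side information is a function of $\Xi$ and the models;
- given $(Q_n^j,C)$, the upload is affine in $S_n$.

FedVS is a linear $(1/K,1/K)$ protocol with $\mu=Ndh$.

### 2.2 Threat model

All parties are honest but curious, channels are private, and the server does not collude with clients. Let $T\ge1$. A protocol is *$T$-private* if, for every set $\mathcal T$ of at most $T$ clients, the law of $(S_n,Q_n^1,\dots,Q_n^r)_{n\in\mathcal T}$ is the same for all inputs. FedVS has this property. Like its privacy theorems, ours concern forward propagation and do not cover the gradients sent back by the server.

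## 3 Preliminaries

**Lagrange sharing.** We use packed secret sharing (Franklin and Yung, 1992) in the form used by FedVS. Fix $D$ with $D+T\le N$ and distinct points $\beta_1,\dots,\beta_{D+T},\alpha_1,\dots,\alpha_N$.

To share a matrix $Y$ with $D$ rows, interpolate the polynomial of degree less than $D+T$ that takes these rows at $\beta_1,\dots,\beta_D$ and uniform masks at the other $\beta$'s. Client $n$ receives its value $[Y]_n$ at $\alpha_n$. Any $T$ shares are uniform, and any $D+T$ determine $Y$. Shares can be added, or multiplied on the right by a known matrix, without raising the degree.

**Placement delivery arrays.** An *$(\varepsilon,\nu)$ array* for $r$ rounds has $\ell$ rows and at most $\nu\ell$ labels. Round $j$ has a set $O_j$ of at most $\varepsilon\ell$ *open* rows, and it gives every other row $x$ a label $\pi_j(x)$. We require

$$\pi_j(x)=\pi_{j'}(x')\ \text{ and }\ (x,j)\ne(x',j')\quad\Longrightarrow\quad x'\in O_j. \tag{1}$$

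**Lemma 3.1.** *For every $r$, the following arrays exist.*

*(a) An $(\varepsilon,(1-\varepsilon)/\varepsilon)$ array for each rational $\varepsilon\in(0,1]$. If $\varepsilon r$ is an integer, it has $\ell=\binom r{\varepsilon r}$.*

*(b) A $(\gamma,1/\gamma)$ array with $\ell=r^{O(\log\log r)}$, where the constant depends only on $d$.*

*Proof.* (a) Increase $r$ until $t=\varepsilon r$ is an integer. The rows are the $t$-subsets of $[r]$. Put $O_j=\{x:j\in x\}$ and $\pi_j(x)=x\cup\{j\}$. Then (1) holds, and there are $(r-t)/(t+1)\le(1-\varepsilon)/\varepsilon$ labels per row.

(b) Assume $r\ge2$, and put $k=\lfloor d/h\rfloor+1$, $e=\lceil8kd\ln r\rceil$ and $u=2kde$. By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_r\in\{\pm1\}^u$ with $|\langle v_j,v_{j'}\rangle|\le e$ for $j\ne j'$.

The rows are the vectors $x\in\mathbb Z_{ku}^u$. Let $\phi_j(x)\in[0,ku)$ be the residue of $\langle x,v_j\rangle$. Row $x$ is open in round $j$ if $\phi_j(x)$ lies in $[-ke,u+ke)$ modulo $ku$. Since $\phi_j$ is equidistributed, the open fraction is at most $1/k+2e/u=(d+1)/(kd)\le\gamma$.

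For any other row, put $c=\lfloor\phi_j(x)/u\rfloor\in[k-1]$ and $\pi_j(x)=(x-cv_j,c)$. This uses at most $k-1\le1/\gamma$ labels per row.

Suppose distinct pairs $(x,j)$ and $(x',j')$ have the label $(y,c)$. Then $j\ne j'$, $\phi_j(y)\in[0,u)$ and $x'=y+cv_{j'}$. Hence $x'\in O_j$. Finally, $\ell=(ku)^u$ with $u=O(\log r)$. ∎

## 4 Protocol Description

### 4.1 Overview

Suppose the clients learn $\Delta^j=W^j-V^j$ for a uniform pad $V^j$. Then $H^j=X\Delta^j+XV^j$, and the first term is linear in the data shares. The difficulty is to store the $r$ products $XV^j$.

CacheVS stores sums of their rows. For example, with two rows and two rounds it stores the single parity $X[2]V^1+X[1]V^2$. In round 1 the server obtains a disguised copy of $X[1]$ and cancels the second term. In round 2 it cancels the first. An array extends this to any number of rounds at constant overhead.

Fix $D$ and an $(\varepsilon,\nu)$ array. We describe the case $M=D\ell$. For multiples of $D\ell$, repeat the construction with the same keys and independent sharing masks. Each array row $x$ is assigned $D$ samples, which form a matrix $X[x]\in\mathbb F^{D\times d}$ with blocks $X_n[x]$.

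### 4.2 Data preparation

**Keys.** Client $n$ draws uniform pads $V_n^1,\dots,V_n^r\in\mathbb F^{d_n\times h}$, which stack to $V^1,\dots,V^r$. The clients agree on a uniform invertible $d\times d$ matrix $G$, hidden from the server.

The server receives the matrices $G^{-1}V^j$. Each is a sum of one term per client. As in secure aggregation (Bonawitz et al., 2017), the clients send these terms under uniform masks that sum to zero.

**Private data sharing.** For each label $y$, client $n$ computes

$$P_n[y]=\sum_{(x,j):\,\pi_j(x)=y}X_n[x]\,V_n^j .$$

It shares every $X_n[x]$ and $P_n[y]$ with independent masks. Each receiver concatenates the data shares and adds the parity shares. Client $n$ thus stores $[X[x]]_n$ and $[P[y]]_n$, where $P[y]=\sum_{\pi_j(x)=y}X[x]V^j$.

### 4.3 Training operations

**Model sharing.** In round $j$, client $n$ sends $\Delta_n^j=W_n^j-V_n^j$ to all clients. One non-straggler forwards $G^{-1}\Delta^j$ to the server.

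**Homomorphic evaluation.** Client $n$ uploads

$$[X[x]]_n\,G\quad(x\in O_j),\qquad\quad [X[x]]_n\,\Delta^j+[P[\pi_j(x)]]_n\quad(x\notin O_j).$$

**Embedding recovery.** The server interpolates from any $D+T$ uploads. For an open row it obtains $X[x]G$, which it multiplies by $G^{-1}V^j+G^{-1}\Delta^j$. For any other row it obtains

$$X[x]W^j+{\sum}'X[x']V^{j'}, \tag{2}$$

where $\sum'$ runs over the other pairs $(x',j')$ with label $\pi_j(x)$. By (1), each such $x'$ is open. The server can therefore subtract each term as $(X[x']G)(G^{-1}V^{j'})$.

## 5 Theoretical Analyses

Define

$$D^*(\sigma,\rho)=\left\lceil\max\left\{\frac1\sigma,\ \frac{1-\gamma}\sigma+\frac1\rho\right\}\right\rceil .$$

At the rates of FedVS, $D^*(1/K,1/K)=2K-\lfloor K\gamma\rfloor$.

### 5.1 Straggler resilience and privacy analysis

**Theorem 5.1 (Straggler resilience).** *Let $\sigma,\rho>0$ be rational, with $N\ge T+D^*$. For every $r$ there is an $\ell$ such that, whenever $D^*\ell$ divides $M$, CacheVS is a linear $(\sigma,\rho)$ protocol with threshold $T+D^*$.*

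*For $\sigma=\rho=1/K$ and $N\ge2K+T$, the threshold $2K+T$ is achieved whenever $2K\ell$ divides $M$, for an $\ell=r^{O(\log\log r)}$ with the constant depending on $d$. In both cases $\mu=O(Nd^2+rdh)$.*

*Proof.* Section 4.3 shows that the threshold is $D+T$. The protocol is linear with $\Xi=(G,V^1,\dots,V^r)$. The side information is $(G,\Delta^j)$ at a client and $(G^{-1}V^1,\dots,G^{-1}V^r,G^{-1}\Delta^j)$ at the server. Counting symbols, the storage and upload rates are at most

$$\frac{1+\nu\gamma}D\qquad\text{and}\qquad\frac{1-\varepsilon+\varepsilon/\gamma}D .$$

Take $D=D^*$ and use Lemma 3.1(a) with $\varepsilon=\gamma/(D\sigma-1+\gamma)$. This lies in $(0,1]$ because $D\sigma\ge1$. The two rates become $\sigma$ and $\sigma/(D\sigma-1+\gamma)$. The latter is at most $\rho$ by the definition of $D^*$.

For the second claim, take $D=2K$ and use Lemma 3.1(b). Both rates are then at most $2/D$. ∎

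**Theorem 5.2 (Privacy against colluding clients).** *CacheVS is $T$-private. Moreover, the law of the entire view of any $T$ clients does not depend on the other clients' inputs.*

*Proof.* Fix the inputs and keys. The $T$ shares of each sharing are uniform, and different sharings are independent. Hence these shares are independent of the keys. Each $\Delta_n^j$ is masked by its own uniform pad, which gives $T$-privacy. Beyond such shares and padded models, the coalition sees only its own inputs and randomness, $G$, and the zero-sum masks. ∎

**Theorem 5.3 (Privacy against the curious server).** *Suppose the server receives all $N$ uploads in all rounds.*

*(a) The law of its view depends on the inputs only through the orbit $\{(XB,B^{-1}W^1,\dots,B^{-1}W^r):B\text{ invertible}\}$. If $X$ and $(W^1,\dots,W^r)$ both have rank $d$, the view can be simulated from $H^1,\dots,H^r$.*

*(b) With fresh common randomness among the clients, a $T$-private linear variant has rates $(1/K,1/K)$ and threshold $2K+T$, under the conditions of the second part of Theorem 5.1. Its view can be simulated from $H^1,\dots,H^r$ for all inputs.*

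The proof is in Appendix A. Without the rank condition, the basic protocol can reveal more than the embeddings. For comparison, the server privacy theorem of FedVS concerns one upload at a time.

### 5.2 Optimality analysis

**Theorem 5.4 (Converse for linear protocols).** *Let $t$ be a positive integer. Every $T$-private linear $(\sigma,\rho)$ protocol with $r\ge d\lceil d/h\rceil t^2$ rounds satisfies $R-T\ge1/\sigma$ and*

$$\frac1{R-T}\le\left(\frac{1-\gamma}\sigma+\frac1\rho\right)^{-1}+\frac{2\sigma+\rho}t. \tag{3}$$

*Consequently $R\ge T+D^*(\sigma,\rho)$ for all $r\ge r_0(\sigma,\rho,d,h)$.*

The last claim follows from (3) because $R-T$ is an integer. For $\sigma=\rho=1/K$ and $d\ge2Kh$, the choice $t=24K$ gives $R\ge2K+T$. The theorem places no restriction on $M$ or $\mu$, and it allows arbitrary mixing of samples and features. Its proof is in Appendix B.

**Theorem 5.5 (Converse for general protocols).** *For every $K$ there is a constant $c_K$ with the following property. If $d/h\ge c_K$, $r\ge c_Kd/h$ and $\mu\le Mh/c_K$, then every $T$-private $(1/K,1/K)$ protocol has*

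$$R\ge T+\left\lceil(1+1/\sqrt2)K\right\rceil .$$

For $K\le3$ this equals $2K+T$, which CacheVS attains under the same hypotheses for suitable large $M$. The proof is in Appendix C.

**Theorem 5.6 (Very long training).** *Suppose $d\ge2Th$, $\mu+1\le Mh/(4K)$ and $r>8K^2(N+1)Md\ln p$. Then every $T$-private $(1/K,1/K)$ protocol has $R\ge K+2T$.*

The proof is in Appendix D. Thus, for $T>K$, $d\ge2Th$ and short side information, threshold $2K+T$ requires batches of size $\Omega(r)$, and size $r^{O(\log\log r)}$ suffices.

**Remark 5.7 (Use of raw inputs).** One may also let uploads depend on a client's own raw inputs, and require privacy only for the inputs of non-colluders. In that case, set the inputs of the $R$ clients with the fewest features to zero. These clients then run a protocol of our form on $d'\ge d(1-R/N)$ features, with storage rate $\sigma d/d'$.

By Theorem 5.4, $2K+T$ remains optimal for linear protocols with many rounds if $K((2K+T)/N+\gamma)\le1$. We make no optimality claim in this wider model for smaller $N$.

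### 5.3 Complexity analysis

We take $D=2K$ and $\varepsilon=\gamma$.

**Data preparation.** Client $n$ computes its parities with $O(rMd_nh)$ operations. It sends each peer at most $M(d_n+d)/(2K)$ share symbols, compared with $Md_n/K$ in FedVS. Parity shares are added on arrival, so the stored share has at most $Md/K$ symbols.

**A training round.** Client $n$ sends each peer $d_nh$ symbols, as in FedVS, but the message is now the same for all peers. It performs $O(Mdh/K)$ operations and uploads at most $Mh/K$ symbols.

The server keeps $rdh$ key symbols and receives $dh$ further symbols per round. Besides interpolation, it performs $O(rMh^2)$ operations to cancel the terms in (2). This is more than decoding costs in FedVS. The gain is in the number of clients awaited, and total computation is not reduced.

## 6 Numerical Evaluations

The table gives the number of tolerated stragglers for $N=28$, $K=2$ and $d>2h$. The entries are computed from the thresholds; we ran no training experiments.

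| $T$ | 1 | 5 | 10 | 20 |
|---|---|---|---|---|
| FedVS | 23 | 15 | 5 | infeasible |
| CacheVS | 23 | 19 | 14 | 4 |

The required batch size is moderate when $r$ is a small multiple of $d/h$. For $d/h=16$, Lemma 3.1(a) gives $\ell=496$ for 32 epochs and $\ell=17{,}296$ for 48 epochs. Lemma 3.1(b) is of asymptotic interest only.

## 7 Conclusion

When clients build their model pads into their data shares, each colluder costs one straggler instead of two, at unchanged storage and upload. For many rounds and large batches, the resulting threshold is exactly optimal among linear protocols at all rational rates. Whether nonlinear protocols can improve on it for $K\ge4$ remains open.

# Appendix

## A Proof of Theorem 5.3

**(a)** Put $X'=XG$, $W'^j=G^{-1}W^j$ and $V'^j=G^{-1}V^j$. Then

$$P[y]=\sum_{\pi_j(x)=y}X'[x]V'^j,\qquad [X[x]]_n\Delta^j=([X[x]]_nG)(W'^j-V'^j).$$

Also, $[X[x]]_nG$ is a share of $X'[x]$ whose masks are the original masks times $G$. Given $G$, these masks, the parity masks and the $V'^j$ are independent and uniform. The server's preparation messages are uniform subject to having sums $V'^j$.

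So the view is a function of $(X',W'^1,\dots,W'^r)$ and independent randomness, and this tuple is uniform on the orbit. Under the rank condition, $(H^1,\dots,H^r)$ has rank $d$. The orbit is then the set of all its factorizations with inner dimension $d$, so it is determined by the embeddings.

**(b)** We use common randomness as in symmetric private information retrieval (Gertner et al., 2000). Take $D=2K$, a $(\gamma,1/\gamma)$ array and $G=I$. Do not forward $\Delta^j$ to the server.

During preparation, for each row of each pad and each $k\in[D]$, the owner shares the $D\times h$ matrix with that row in position $k$ and zeros elsewhere. This adds $Drdh$ symbols to each client's side information, and we include the masks of these sharings in $\Xi$. By linearity, the clients can now form shares of $YV^{j'}$ for any known $Y\in\mathbb F^{D\times d}$.

In round $j$, the common randomness supplies a fresh uniform $Y[x]$ for each $x\in O_j$. The clients upload shares of

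$$X[x]+Y[x]\quad\text{and}\quad X[x]\Delta^j-Y[x]V^j\qquad(x\in O_j),$$

$$X[x]\Delta^j+P[\pi_j(x)]+{\sum}'Y[x']V^{j'}\qquad(x\notin O_j).$$

To each they add a fresh common sharing of zero. The upload has at most $\gamma\ell d+\ell h=2\ell h$ symbols, so its rate is at most $1/K$.

With $\hat X[x]=X[x]+Y[x]$, the three shared values equal

$$\hat X[x],\qquad X[x]W^j-\hat X[x]V^j,\qquad X[x]W^j+{\sum}'\hat X[x']V^{j'}.$$

The server knows the pads and so recovers $H^j$. Conversely, these values are functions of $H^j$, the uniform pads and the fresh uniform matrices $\hat X[x]$. Each uploaded polynomial is uniform given its shared value. This gives the simulation. The proof of Theorem 5.2 applies unchanged. ∎

## B Proof of Theorem 5.4

Fix $R$ responding clients. Let $\mathcal T$ consist of $\min(T,R)$ of them, and let $\mathcal D$ be the remaining $D$. Fix a value of $C$. Put $q=\lceil d/h\rceil t^2$. By ignoring later rounds, we may assume $r=dq$.

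For $f\in\mathbb Z_d$, *window* $f$ consists of the columns $f,\dots,f+h-1$ of $X$, taken cyclically. Choose $\theta:[r]\to\mathbb Z_d$ uniformly among the maps that take each value $q$ times. Let $W^j$ select window $\theta_j$. Each $I_f=\theta^{-1}(f)$ is then a uniform $q$-subset of $[r]$.

### B.1 Reduction to subspaces

Let $\mathcal X$ be the space of linear forms in $X$, and let $E_f\subset\mathcal X$ be the forms in window $f$. Their dimensions are $Md$ and $Mh$.

For $n\in\mathcal D$, let $\mathcal V_n$ be the dual of client $n$'s storage space. Let $\mathcal A_n^j\subset\mathcal V_n$ be spanned by the linear parts of its upload in round $j$. The tuple $(\mathcal A_n^j)_j$ is determined by that client's side information. By privacy, *each single client's tuple is independent of $\theta$*.

Put $\mathcal V=\bigoplus_n\mathcal V_n$ and $\mathcal A^j=\bigoplus_n\mathcal A_n^j$. Then

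$$\dim\mathcal V\le D\sigma Md,\qquad\dim\mathcal A^j\le D\rho Mh .$$

**Lemma B.1.** *For every possible $(\theta,\Xi)$, there is a linear map $g:\mathcal V\to\mathcal X$ with $g(\mathcal A^j)\supset E_{\theta_j}$ for all $j$.*

*Proof.* Write $S_{\mathcal T}=L_\Xi X+L'_\Xi z$ with linear maps $L_\Xi$ and $L'_\Xi$. For fixed $X$,

$$\Pr[S_{\mathcal T}=0]=\mathbb E_\Xi\,\frac{\mathbf 1\{L_\Xi X\in\operatorname{im}L'_\Xi\}}{|\operatorname{im}L'_\Xi|}.$$

By privacy this equals its value at $X=0$. Hence $\operatorname{im}L_\Xi\subset\operatorname{im}L'_\Xi$ for every possible $\Xi$. In the space of forms in $(X,z)$, the span $\mathcal W$ of the coordinates of $S_{\mathcal T}$ therefore meets $\mathcal X$ only in zero.

Choose a projection onto $\mathcal X$ that vanishes on $\mathcal W$. Let $g$ be the natural map from $\mathcal V$ to forms in $(X,z)$, followed by this projection.

Given $(\theta,\Xi)$, the server's side information is constant, so the uploads determine window $\theta_j$. A linear form determined by affine forms lies in the span of their linear parts. Thus $E_{\theta_j}$ lies in the sum of $\mathcal W$ and the image of $\mathcal A^j$. Applying the projection proves the claim. ∎

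The windows span $\mathcal X$, so $g$ is onto and $D\ge1/\sigma$. In particular $D>0$, and so $D=R-T$.

### B.2 A filtration that does not depend on the models

For nonempty $I\subset[r]$, a subspace $U$ and $\lambda\ge0$, define

$$\deg_I U=\frac1{|I|}\sum_{j\in I}\dim(U\cap\mathcal A^j),\qquad F_{I,\lambda}(U)=\deg_IU-\lambda\dim U .$$

We use the same notation for a single client's tuple, and write $\deg=\deg_{[r]}$. Since $(U\cap\mathcal A^j)+(U'\cap\mathcal A^j)\subset(U+U')\cap\mathcal A^j$,

$$\deg_IU+\deg_IU'\le\deg_I(U+U')+\deg_I(U\cap U'). \tag{4}$$

The maximum of $F_{I,\lambda}$ on $\mathcal V$ is the sum of its maxima on the $\mathcal V_n$. To see this for two summands, replace $U$ by the direct sum of $U\cap\mathcal V_1$ and the projection of $U$ to $\mathcal V_2$. This preserves $\dim U$ and does not decrease any $\dim(U\cap\mathcal A^j)$. The general case follows by induction.

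For each client, choose a maximizer of $F_{[r],\lambda}$ by a fixed rule from its own tuple, taking the whole space at $\lambda=0$. The direct sum $U_\lambda$ of these choices maximizes $F_{[r],\lambda}$ on $\mathcal V$. For $\lambda>1$ we have $U_\lambda=0$.

**Lemma B.2.** *Let $U$ maximize $F_{I,\lambda}$ and let $U'$ maximize $F_{I',\lambda'}$. Then $U'\subset U$ in each of the following cases:*

*(i) $I'=I$ and $\lambda'>\lambda$;*

*(ii) $I$ and $I'$ are $q$-sets that differ by at most one exchange, and $\lambda'=\lambda+2/q$.*

*Proof.* Let $a=\dim U'-\dim(U\cap U')=\dim(U+U')-\dim U$. Optimality of $U'$ gives

$$\lambda'a\le\deg_{I'}U'-\deg_{I'}(U\cap U').$$

Inequality (4) and optimality of $U$ give

$$\deg_IU'-\deg_I(U\cap U')\le\deg_I(U+U')-\deg_IU\le\lambda a .$$

In case (i) this forces $a=0$. In case (ii), each difference $\dim(U'\cap\mathcal A^j)-\dim(U\cap U'\cap\mathcal A^j)$ lies in $[0,a]$. One exchange changes their average by at most $a/q$. So $2a/q\le a/q$, and again $a=0$. ∎

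By (i), $U_\lambda$ decreases as $\lambda$ grows. Define its *regret* on $I$ as

$$e_I(\lambda)=\max_UF_{I,\lambda}(U)-F_{I,\lambda}(U_\lambda)\ge0 .$$

The regret on $\mathcal V$ is the sum of the regrets of the clients.

**Lemma B.3.** *For a fixed tuple of one client and a uniform $q$-subset $I$,*

$$\sum_{i\ge1}\mathbb E\,e_I(2i/q)\le\rho Mh .$$

*Proof.* Choose a maximizer $U(I,\lambda)$ of each $F_{I,\lambda}$. Put $\kappa(\lambda)=\mathbb E\deg_IU(I,\lambda)$, which lies in $[0,\rho Mh]$.

Draw $j\in[r]$ uniformly and independently of $I$. If $j\in I$, let $I'=I$. Otherwise obtain $I'$ by replacing a uniform element of $I$ with $j$. Then $I'$ is a uniform $q$-set and $j$ is a uniform element of it. Lemma B.2(ii) gives

$$\kappa(\lambda+2/q)=\mathbb E\dim\big(U(I',\lambda+2/q)\cap\mathcal A^j\big)\le\mathbb E\deg U(I,\lambda).$$

Therefore

$$\begin{aligned}\mathbb E F_{I,\lambda}(U_\lambda)=F_{[r],\lambda}(U_\lambda)&\ge\mathbb EF_{[r],\lambda}(U(I,\lambda))\\&\ge\mathbb E\max_UF_{I,\lambda}(U)-\kappa(\lambda)+\kappa(\lambda+2/q).\end{aligned}$$

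So $\mathbb Ee_I(\lambda)\le\kappa(\lambda)-\kappa(\lambda+2/q)$, and the sum telescopes. ∎

On $\mathcal V$, let $e(\lambda)$ be the average of $e_{I_f}(\lambda)$ over $f$. Each client's tuple is independent of $\theta$, so Lemma B.3 gives

$$\mathbb E\sum_{i\ge1}e(2i/q)\le D\rho Mh .$$

Fix an outcome $(\theta,\Xi)$ for which the sum obeys this bound. Then keep the residue class of $i$ modulo $t$ with the smallest contribution. We obtain $0=\lambda_0<\lambda_1<\cdots$ with

$$\lambda_{k+1}-\lambda_k\le\frac{2t}q\le\frac{2\gamma}t,\qquad\sum_{k\ge1}e(\lambda_k)\le\frac{D\rho Mh}t. \tag{5}$$

From now on, write $U_k$ for $U_{\lambda_k}$ and put $s_k=\dim U_k-\dim U_{k+1}$. Optimality of $U_k$ gives $\lambda_ks_k\le\deg U_k-\deg U_{k+1}$. Summing and using (5),

$$\sum_ks_k\le D\sigma Md,\qquad\sum_k\lambda_{k+1}s_k\le DMh\left(\rho+\frac{2\sigma}t\right). \tag{6}$$

### B.3 Decoding along the filtration

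Let $B_f=g^{-1}(E_f)$, and define

$$z_k=\frac1d\sum_f\dim\frac{\mathcal V}{B_f+U_k},\qquad\Gamma_k=\frac1d\sum_f\big(\deg_{I_f}(B_f+U_k)-\deg_{I_f}U_k\big).$$

Then $z_0=\Gamma_0=0$, and $z_k=M(d-h)$ once $U_k=0$. Put $c=h/(d-h)$. We claim that

$$\Gamma_k\ge cz_k, \tag{7}$$

$$\Gamma_{k+1}-\Gamma_k\le\lambda_{k+1}\big(s_k-(z_{k+1}-z_k)\big)+e(\lambda_{k+1}). \tag{8}$$

*Proof of (7).* Let $w_f$ be the dimension of the image of $E_f$ in $\mathcal X/g(U_k)$, and let $w$ be its average over $f$. For $j\in I_f$, consider the map

$$(B_f+U_k)\cap\mathcal A^j\longrightarrow\mathcal X/g(U_k).$$

It vanishes on $U_k\cap\mathcal A^j$. By Lemma B.1, its image contains that of $E_f$. Hence $\Gamma_k\ge w$.

Since $g$ is onto, $\dim\mathcal X/g(U_k)=z_k+w$. Add the forms of the $d$ columns to this quotient one column at a time, and record the increments of dimension. Each $w_f$ is at least the sum of the increments of its columns. Each column lies in $h$ windows, so $w\ge\gamma(z_k+w)$. This is $w\ge cz_k$.

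*Proof of (8).* Put $J=(B_f+U_{k+1})\cap U_k$, and apply (4) to $B_f+U_{k+1}$ and $U_k$. This bounds the term of $\Gamma_{k+1}-\Gamma_k$ with index $f$ by

$$\deg_{I_f}J-\deg_{I_f}U_{k+1}\le\lambda_{k+1}(\dim J-\dim U_{k+1})+e_{I_f}(\lambda_{k+1}).$$

Substitute $\dim J=\dim(B_f+U_{k+1})+\dim U_k-\dim(B_f+U_k)$ and average over $f$.

*Conclusion.* Put $u_k=\Gamma_k-cz_k$, so that $u_0=0$ and $u_k\ge0$. Inequality (8) becomes

$$(c+\lambda_{k+1})(z_{k+1}-z_k)+(u_{k+1}-u_k)\le\lambda_{k+1}s_k+e(\lambda_{k+1}).$$

Multiply by $c/(c+\lambda_{k+1})$ and sum until the filtration reaches zero. These weights decrease and lie in $(0,1]$. By summation by parts, the terms in $u$ have a nonnegative total. Since $cM(d-h)=Mh$, (5) gives

$$Mh\le\sum_k\frac{c\lambda_{k+1}}{c+\lambda_{k+1}}\,s_k+\frac{D\rho Mh}t .$$

For every $\xi\in[0,1]$ we have $c\lambda/(c+\lambda)\le\xi^2c+(1-\xi)^2\lambda$. Apply (6) and divide by $DMh$:

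$$\frac1D\le\xi^2\frac\sigma{1-\gamma}+(1-\xi)^2\rho+\frac{2\sigma+\rho}t .$$

Minimizing over $\xi$ gives (3). ∎

## C Proof of Theorem 5.5

Let $D=\lfloor(1+1/\sqrt2)K\rfloor$ and $b=D/K$, and suppose $R\le T+D$. We have $b\ge1$ and $2(b-1)^2<1$. So we can fix an integer $q\ge2$, depending only on $K$, with

$$\frac{q-1}{2(q(b-1)+1)}>b-1. \tag{9}$$

**Setup.** Split $R$ clients into sets $\mathcal T$ and $\mathcal D$ of sizes at most $T$ and $D$. Write $A^j$ for the uploads of $\mathcal D$ in round $j$. Put $m=\lfloor d/h\rfloor$. Taking $c_K\ge q$, we may assume $r=mq$.

Let $X$ be uniform, and let $Y=(Y_1,\dots,Y_m)$ be disjoint windows of $h$ columns. We measure entropy in units of $Mh$ symbols and put $\eta=q\mu/(Mh)$.

Choose $\theta:[r]\to[m]$ uniformly among the maps that take each value $q$ times, and request $Y_{\theta_j}$ in round $j$. Independently, order the windows uniformly as $f_1,\dots,f_m$, and order each block $\theta^{-1}(f_s)$ uniformly. Concatenating the blocks gives a uniform ordering $j_1,\dots,j_r$ of the rounds. Entropies are computed with these choices fixed, and $\mathbb E$ averages over them.

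**Storage.** For $0\le u<r$, let

$$\delta_u=\mathbb E\sum_{n\in\mathcal D}H\big(A_n^{j_{u+1}}\mid A_n^{j_1},\dots,A_n^{j_u},C\big).$$

By privacy, for a fixed ordering each summand does not depend on $\theta$. The ordering is uniform and conditioning reduces entropy, so $b\ge\delta_0\ge\delta_1\ge\cdots$.

Given $C$, a client's uploads are determined by its share and side information. Hence $\sum_u\delta_u\le b(m+1)+\eta m$, and

$$\sum_{s=0}^{m-1}q\delta_{sq}\le qb+b(m+1)+\eta m. \tag{10}$$

**Decoding.** Let $Z_0$ consist of $S_{\mathcal T}$, $C$ and all side information of the $r$ rounds. Let $Z_s$ consist of $Z_0$ and the uploads $A^j$ in the first $s$ blocks. Put $y_s=\mathbb EH(Y\mid Z_s)$. Privacy gives $y_0\ge(1-\eta)m$, and decoding gives $y_m=0$.

Write $I$ for block $s+1$. For each $j\in I$, the pair $(A^j,Z_0)$ determines $Y_{f_{s+1}}$. So, for $Z=Z_0$ or $Z=Z_s$,

$$\begin{aligned}y_s-y_{s+1}&\le\mathbb EH\big((A^j)_{j\in I}\mid Z\big)\\&\le\mathbb E\Big[H(Y_{f_{s+1}}\mid Z)+\sum_{j\in I}H(A^j\mid Z,Y_{f_{s+1}})\Big]\\&=\mathbb E\Big[\sum_{j\in I}H(A^j\mid Z)-(q-1)H(Y_{f_{s+1}}\mid Z)\Big].\end{aligned}$$

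First take $Z=Z_0$. Given $\theta$, the window $f_{s+1}$ is uniform, so its expected entropy is at least $y_0/m$. Thus $y_s-y_{s+1}\le c$, where $c=qb-(q-1)(1-\eta)>0$. Since $y_m=0$,

$$\sum_{s=0}^{m-1}y_s\ge\sum_{s\ge0}\max(0,y_0-cs)\ge\frac{y_0^2}{2c}. \tag{11}$$

Next take $Z=Z_s$. This variable determines the first $s$ windows. Given $\theta$ and the first $s$ blocks, $f_{s+1}$ is uniform among the other windows, so its expected entropy is at least $y_s/m$. Given only $j_1,\dots,j_{sq}$, each round of $I$ is uniform among the remaining rounds, so its term has expectation at most $\delta_{sq}$. Therefore

$$y_s-y_{s+1}\le q\delta_{sq}-(q-1)y_s/m .$$

Sum over $s$, apply (10) and (11), and divide by $m$:

$$\frac{(q-1)(1-\eta)^2}{2c}\le b-1+2\eta+\frac{(q+1)b}m .$$

We have $\eta\le q/c_K$ and $m\ge\lfloor c_K\rfloor$. For large $c_K$ this contradicts (9). ∎

## D Proof of Theorem 5.6

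Suppose $R<K+2T$. Split $R$ clients into sets $\mathcal T$, $\mathcal T'$ and $\mathcal D$ of sizes at most $T$, $T$ and $K-1$. Let $X$ be uniform, and let $Y_f$ be cyclic window $f$, as in Appendix B. Request $Y_{\theta_j}$ in round $j$, where the $\theta_j\in\mathbb Z_d$ are independent and uniform.

Let $\Omega=(X,S_1,\dots,S_N)$, and let $Q'$ be the side information of $\mathcal T'$ over all rounds. By privacy, $Q'$ is independent of $\theta$. So, in nats,

$$\sum_jI(\theta_j;\Omega,Q')\le I(\theta;\Omega\mid Q')\le(N+1)Md\ln p .$$

By Pinsker's inequality, for some $j$ the law of $(\theta_j,\Omega,Q',C)$ is within total variation distance $\tau<1/(4K)$ of the law of $(f,\Omega,Q',C)$. Here $f$ is uniform and independent of everything else.

Let $Z=(S_{\mathcal T},S_{\mathcal D},A^j_{\mathcal T'},C)$, which is a function of $(\Omega,Q',C)$. Given $Z$, try all values of the side information of round $j$, compute the missing uploads, and run the decoder. This produces a list of at most $p^\mu$ matrices that always contains $Y_{\theta_j}$. The list therefore contains $Y_f$ with probability at least $1-\tau$. In units of $Mh$ symbols, Fano's inequality for lists gives

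$$H(Y_f\mid Z,f)\le\frac{\mu+1}{Mh}+\tau<\frac1{2K}.$$

On the other hand, $(S_{\mathcal T},C)$ is independent of $X$, and each column lies in $h$ of the $d$ windows. Shearer's inequality gives

$$H(Y_f\mid Z,f)\ge\gamma H(X\mid Z)\ge\gamma\left(\frac1\gamma-\frac{K-1}{K\gamma}-\frac TK\right)=\frac{1-T\gamma}K\ge\frac1{2K},$$

a contradiction. ∎
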